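# ON THE EXISTENCE OF OPTIMAL CONTROLS IN CLOSED CLASSES FOR A COST DEPENDING ON THE FREE BOUNDARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Díaz, Mingazzini and Ramos stated an existence theorem for a semilinear elliptic control problem whose cost contains the measure of the support of the state. Their proof rests on estimates near the free boundary. We replace all those estimates by an energy bound and Fatou's lemma, and obtain a minimizer in every non-empty weakly closed class of uniformly bounded non-negative controls. The printed statement itself needs a correction: its admissible set need not be closed, and we give a one-dimensional example with no minimizer. Existence holds, with no additional assumption on the equation or the cost, if that set is replaced by its closure, or if its growth condition is replaced by a positive lower bound on the whole support of the control, depending continuously on the distance to the boundary.

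*Key words and phrases.* Optimal control, dead core, lower semicontinuity, interior sphere condition.

## 1. Introduction.

This note concerns the problem, posed in [7], of minimizing

$$J(u)=|S(y(\cdot;u))\cap B|+\int_\Omega\frac{dx}{G(y(x;u))}.$$

Here $S(y)=\{x:y(x)\ne0\}$, $|\cdot|$ is Lebesgue measure, and $G$ is continuous and increasing with $G(0)>0$. The domain $\Omega\subset\mathbb R^N$ is bounded and $B\subset\Omega$ is compact. The control $u$ is defined on an open set $\omega\subset\Omega$ and is always extended by zero. The state $y(\cdot;u)$ is the weak solution of

$$-Ly+f(y)=u\quad\text{in }\Omega,\qquad y=0\quad\text{on }\partial\Omega,\tag{1}$$

where $f(t)=|t|^{q-1}t$ with $0<q<1$, and

$$Ly=\sum_{i,j}a_{ij}\partial_i\partial_jy+\sum_ib_i\partial_iy,\qquad \sum_{i,j}a_{ij}\xi_i\xi_j\ge\lambda|\xi|^2,\tag{2}$$

with $\lambda>0$, $a_{ij}\in C^1(\overline\Omega)$ and $b_i\in L^\infty(\Omega)$.

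Fix positive constants $M,M^*,C_0$ and $R^*\le R_0$. All controls will belong to

$$\mathcal K=\{u\in L^2(\omega):0\le u\le M\},$$

which is compact and metrizable in the weak topology of $L^2(\omega)$. Put $d_u(x)=\operatorname{dist}(x,\mathbb R^N\setminus S(u))$ and $\gamma=2q/(1-q)$. Two conditions are imposed in [7]. The first is the interior sphere condition

$$\text{each }x_0\in\partial S(u)\text{ lies on the boundary of a ball }B_{R_0}(x_1)\subset S(u).\tag{3}$$

The second is the growth condition

$$u(x)\ge C(R-|x-x_1|)^\gamma\ \text{ in }B_R(x_1),\quad\text{whenever }d_u(x_1)=R.\tag{4}$$

Such pointwise conditions are required of some representative of $u$. They hold vacuously for $u=0$. The admissible set of [7] is

$$U_{\rm ad}=\{u\in\mathcal K:\ \|u\|_{H^1(\omega)}\le M^*,\ \text{(3) holds, and (4) holds for some }R\in[R^*,R_0],\ C>C_0\}.$$

Theorem 1.1 of [7] asserts that $J$ has a minimizer in $U_{\rm ad}$. **Read literally, this assertion is false** (Example 1), even if $C>C_0$ is changed to $C\ge C_0$. The proof in [7] claims that the limit of a minimizing sequence is admissible. But (4) gives no information where $d_u\ge2R$, so the limit may vanish there and violate (3).

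There are two natural corrections. One is to pass to the closure of $U_{\rm ad}$. The other is to continue the lower bound to the interior of the support. For a continuous $\theta:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$, let

$$U_\theta=\{u\in\mathcal K:\ \|u\|_{H^1(\omega)}\le M^*,\ \text{(3) holds, and }u\ge\theta(d_u)\}.$$

The model case is $\theta(t)=C\min(t,R)^\gamma$ with $C>C_0$ and $R\in[R^*,R_0]$. It amounts to imposing the growth in (4) on every ball of radius at most $R$ contained in $S(u)$, and then $U_\theta\subset U_{\rm ad}$. Our result covers both corrections, and any other that makes the admissible set weakly closed in $\mathcal K$.

**Theorem 1.1.** *Let the data be as above.*

(i) *$J$ attains its minimum on every non-empty weakly closed subset of $\mathcal K$, in particular on the weak closure of $U_{\rm ad}$.*

(ii) *Every minimizing sequence in $U_{\rm ad}$ has a subsequence converging weakly to some $u$ with $J(u)\le\inf_{U_{\rm ad}}J$. Hence $u$ is optimal in $U_{\rm ad}$ whenever it is admissible.*

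(iii) *$J$ attains its minimum on each set $U_\theta$.*

Part (ii) gives the conclusion of [7] in every case where the admissibility claim made there is correct.

The argument of Díaz, Mingazzini and Ramos aims at the continuity of $J$. This requires a uniform bound on $|\{0<y<\varepsilon\}|$, for which they use radial subsolutions, $W^{2,p}$ estimates, the Fleming–Rishel formula and the co-area regularity of Almgren and Lieb. For minimization, it is enough to know that a point where the limit state is positive eventually lies in the supports of the approximating states. This follows from pointwise convergence. We neither use nor reprove the continuous dependence results of [7].

This use of semicontinuity is classical in variational free boundary problems; see Alt and Caffarelli [1]. In control problems, it appears in Buttazzo, Maiale and Velichkov [4, Theorems 1.2 and 3.6] for the optimization of a domain. Buttazzo, Casado-Díaz and Maestre [3, Theorem 4.1] treat lower semicontinuous costs when the control is the source in Poisson's equation. The contribution here is to apply the idea to (1) and to correct the admissible set.

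The whole free boundary analysis is replaced by Theorem 2.2 below. Lemma 2.1 is the standard well-posedness result which [7] quotes from the literature. Lemma 2.3 and Example 1 serve only the correction.

## 2. On the semicontinuous dependence of the support.

Let $c_j=\sum_i\partial_ia_{ij}-b_j\in L^\infty(\Omega)$. A weak solution of (1) is a function $y\in H^1_0(\Omega)$ such that

$$a(y,\varphi):=\int_\Omega\Big(\sum_{i,j}a_{ij}\,\partial_jy\,\partial_i\varphi+(c\cdot\nabla y)\varphi\Big)=\int_\Omega(u-f(y))\varphi\qquad\forall\varphi\in H^1_0(\Omega).\tag{5}$$

**Lemma 2.1.** *For each $u\in\mathcal K$, problem (1) has exactly one weak solution. It is non-decreasing with respect to $u$ and satisfies $0\le y\le Y:=M^{1/q}$.*

*Proof.* We recall the usual argument for completeness. The maximum principle is needed in the following form: if $w\in H_0^1(\Omega)$, $k_0\ge0$ and $a(w,(w-k)^+)\le0$ for all $k\ge k_0$, then $w\le k_0$.

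Its proof is that of [8, Theorem 8.1]. Put $z=(w-k)^+$ and $E_k=\{w>k,\ \nabla w\neq0\}$. The Hölder and Sobolev inequalities, with some exponent $p>2$, give

$$\lambda\|\nabla z\|_2^2\le\|c\|_\infty\|\nabla z\|_2\|z\|_{L^2(E_k)}\le \text{const}\,|E_k|^{\frac12-\frac1p}\|\nabla z\|_2^2.$$

If $m=\operatorname{ess\,sup}w>k_0$, then $|E_k|$ stays away from zero as $k\uparrow m$. This is impossible, because $\nabla w=0$ a.e. on $\{w=m\}$.

Since $f$ is increasing, this principle applied to the difference of two solutions gives monotonicity and uniqueness.

For existence, recall that $(-L)^{-1}:L^2(\Omega)\to H^1_0(\Omega)$ exists and is bounded [8, Theorem 8.3 and Corollary 8.7]. The map $z\mapsto(-L)^{-1}(u-\min(f(z)^+,M))$ is thus continuous on $L^2(\Omega)$ with relatively compact range. By Schauder's theorem it has a fixed point $y$. The maximum principle with $(w,k_0)=(y,Y)$ and $(-y,0)$ gives $0\le y\le Y$, so $y$ solves (1). □

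We now come to the main step.

**Theorem 2.2.** *Let $u_n\in\mathcal K$ converge weakly in $L^2(\omega)$ to $u$. Then $y(\cdot;u_n)\rightharpoonup y(\cdot;u)$ in $H^1_0(\Omega)$, and*

$$J(u)\le\liminf_{n\to\infty}J(u_n).$$

*Proof.* Write $y_n=y(\cdot;u_n)$. Taking $\varphi=y_n$ in (5) and using $0\le y_n\le Y$, we find

$$\lambda\|\nabla y_n\|_2^2\le\|c\|_\infty Y|\Omega|^{1/2}\|\nabla y_n\|_2+MY|\Omega|.$$

Thus $(y_n)$ is bounded in $H^1_0(\Omega)$. By Rellich's theorem, any subsequence has a further subsequence converging to some $y$, weakly in $H_0^1(\Omega)$ and a.e. Along it, $f(y_n)\to f(y)$ in $L^2(\Omega)$ by dominated convergence. Hence (5) passes to the limit and $y=y(\cdot;u)$. This proves the first assertion.

Now choose a subsequence along which $J(u_n)$ tends to its lower limit and $y_n\to y$ a.e. The function

$$j(x,t)=\chi_B(x)\chi_{(0,\infty)}(t)+\frac1{G(t)}$$

is non-negative and lower semicontinuous in $t\ge0$. By Fatou's lemma,

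$$J(u)=\int_\Omega j(x,y)\le\int_\Omega\liminf_n j(x,y_n)\le\liminf_nJ(u_n).\qquad\square$$

This is all that parts (i) and (ii) of Theorem 1.1 require. For part (iii) we use the compactness of distance functions, a standard device in shape optimization (see [9, Chapter 2], and [5] for a two-sided ball condition).

**Lemma 2.3.** *The set $U_\theta$ is weakly closed in $L^2(\omega)$.*

*Proof.* Let $u_n\in U_\theta$ converge weakly to $u$. Then $u\in\mathcal K$ and $\|u\|_{H^1(\omega)}\le M^*$.

Write $S_n=S(u_n)$ and $d_n=d_{u_n}$. The $d_n$ are $1$-Lipschitz and vanish outside $\omega$. After extracting a subsequence, they converge uniformly to some $d$, and $u\ge\theta(d)$ a.e. Consider the open set $A=\{d>0\}\subset\omega$. We have $d=\operatorname{dist}(\cdot,\mathbb R^N\setminus A)$. Indeed, $d$ is $1$-Lipschitz, and the zeros of $d_n$ nearest to a point $x$ accumulate at a zero of $d$ at distance $d(x)$ from $x$.

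We claim that

$$x\notin A,\ \ \liminf_n\operatorname{dist}(x,S_n)=0\quad\Longrightarrow\quad x\in\partial B_{R_0}(p)\text{ for some ball }B_{R_0}(p)\subset A.\tag{6}$$

Since also $d_n(x)\to0$, along a subsequence there are points $z_n\in\partial S_n$ tending to $x$. By (3) there are $p_n$ with $|p_n-z_n|=R_0\le d_n(p_n)$. A limit point $p$ satisfies $|p-x|=R_0\le d(p)$, which proves (6).

Each point of $A$ lies in $S_n$ for large $n$. So (6) applies to every $x\in\partial A$, and $A$ satisfies the sphere condition. In particular, no point of $\partial A$ is a density point of $\partial A$, whence $|\partial A|=0$.

If $x\notin\overline A$, then (6) shows that $u_n(x)=0$ for large $n$. By dominated convergence, $u=0$ a.e. outside $\overline A$. Therefore $\max(u,\theta(d))\chi_A$ is a representative of $u$. It is positive exactly on $A$ and is at least $\theta(d)$, so $u\in U_\theta$. □

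**Remark 1.** Let $\theta_{C,R}(t)=C[(R-|R-t|)^+]^\gamma$ with $R\le R_0$. Since $d_u$ is $1$-Lipschitz, the inequality $u\ge\theta_{C,R}(d_u)$ implies (4).

The converse holds if $S(u)$ is an open set of class $C^1$ satisfying (3). Indeed, given $x\in S(u)$, let $x_0$ be a nearest boundary point and $\nu$ the inner normal there. Then $x_1=x_0+R\nu$ satisfies $d_u(x_1)=R$ and $|x-x_1|=|R-d_u(x)|$. For such supports and fixed $C,R$, the only change made in $U_\theta$ is that the profile may no longer vanish on $[2R,\infty)$.

We next show that some correction is unavoidable.

**Example 1.** Take $N=1$, $Ly=y''$ and $q=1/3$, so that $\gamma=1$. Fix any $C_0>\sqrt2/9$ and put

$$\omega=(-1,1),\quad R_0=1,\quad M=C_0,\quad M^*=3C_0,\quad \Omega=(-\ell,\ell),\quad \ell=2+3M.$$

We shall choose $R^*$, $B$ and $G$ so that $J$ has no minimizer in $U_{\rm ad}$, whether its definition uses $C>C_0$ or $C\ge C_0$. Let

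$$\delta(x)=(1-|x|)^+,\qquad v_R=C_0\,[\min(\delta,2R-\delta)]^+ .$$

The functions $v_R$ are non-decreasing in $R$. Note also that, in one dimension, the convergence of the states in Theorem 2.2 is uniform.

*Step 1: choice of $R^*$.* We first show that $y=y(\cdot;v_{1/2})\in C^2(\Omega)$ is positive on $[-1,1]$. This is an instance of the strict propagation of the support studied by Álvarez and Díaz [2].

Suppose that $y(x_0)=0$ with $|x_0|\le1$. Then $y'(x_0)=0$. On a short interval with endpoint $x_0$ we have $v_{1/2}\ge C_0t$, where $t=|x-x_0|$. Since $y''\le y^{1/3}$, the maximum $m$ of $y$ between $x_0$ and $x$ satisfies $m\le m^{1/3}t^2/2$. So the supremum $K$ of $y/t^3$ on this interval is finite. Integrating $y''\le(K^{1/3}-C_0)t$ twice gives $6K\le K^{1/3}-C_0$. Hence

$$C_0\le\max_{s\ge0}(s-6s^3)=\sqrt2/9,$$

a contradiction.

By Theorem 2.2, we can now fix $R^*<1/2$ so close to $1/2$ that the state $\bar y$ of $v:=v_{R^*}$ is positive on $[-1,1]$. Observe that $v$ vanishes near the origin.

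*Step 2: the admissible controls.* If $u\in U_{\rm ad}$ is not zero, (3) forces $S(u)=\omega$. Condition (4) then reads $u\ge(C/C_0)v_R$, and so

$$u\ge v,\qquad\int_\omega(u-v)>0.\tag{7}$$

Conversely, $v+\varepsilon\delta\in U_{\rm ad}$ for small $\varepsilon>0$, with $R=R^*$ and $C=C_0+\varepsilon$.

*Step 3: the free boundary.* For $u\in\mathcal K$, the state on $[1,\ell]$ is the usual dead core profile (see [6]):

$$y(x)=6^{-3/2}[(\rho(u)-x)^+]^3,\qquad \rho(u):=1+\sqrt6\,y(1)^{1/3}<\ell-1.$$

Indeed, both sides solve $y''=y^{1/3}$ with the same boundary values. An analogous formula holds on $[-\ell,-1]$. Thus $y$ vanishes near $\pm\ell$, and integrating (1) gives

$$\int_\Omega y^{1/3}=\int_\omega u.\tag{8}$$

Now let $u\in\mathcal K$ with $u\ge v$, so that $w=y-\bar y\ge0$. Fix a compact interval $I$, containing $[-1,1]$ in its interior, on which $\bar y>0$. Put $\mu=\frac13(\min_I\bar y)^{-2/3}$. Then $-w''+\mu w\ge u-v$ on $I$. The Dirichlet Green function $g$ of $-d^2/dx^2+\mu$ on $I$ is continuous and positive in the interior, and

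$$w(1)\ge\min_{|s|\le1}g(1,s)\int_\omega(u-v).$$

Both states are at most $M^3$, so $\rho(u)-\rho(v)\ge\sqrt6\,w(1)/(3M^2)$. Hence there is $\kappa>0$, independent of $u$, such that

$$\rho(u)-\rho(v)\ge\kappa\int_\omega(u-v).\tag{9}$$

*Step 4: the cost.* Choose $0<k<\min(\kappa,1/M)$ and $B=[\rho(v),\ell-1]$. Let $G$ be continuous and increasing, with $1/G(t)=1-kt^{1/3}$ on $[0,M^3]$. By (8), every $u\in\mathcal K$ with $u\ge v$ satisfies

$$J(u)=2\ell+\rho(u)-\rho(v)-k\int_\omega u.$$

By (7) and (9), every non-zero $u\in U_{\rm ad}$ satisfies

$$J(u)-J(v)\ge(\kappa-k)\int_\omega(u-v)>0.$$

Also $J(0)=2\ell>J(v)$. On the other hand, $\rho(v+\varepsilon\delta)\to\rho(v)$ as $\varepsilon\downarrow0$ by Theorem 2.2, so $J(v+\varepsilon\delta)\to J(v)$. Thus $\inf_{U_{\rm ad}}J=J(v)$, and the infimum is not attained.

**Remark 2.** In [7], the constant $C_0$ is to be large enough that a supersolution is positive at a point $x_0\in\partial S(u)$ from which $u$ grows like $C_0|x-x_0|^\gamma$. For its equation, Example 1 covers every such constant. Indeed, if $0<C_0\le\sqrt2/9$, choose $s>0$ with $s-6s^3=C_0$. Then $y=(sx^+)^3$ solves $-y''+y^{1/3}=C_0x^+$ and vanishes at the origin.

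We conclude with the existence theorem.

*Proof of Theorem 1.1.* Let $U\subset\mathcal K$ be non-empty. A minimizing sequence in $U$ has a subsequence converging weakly to some $u\in\mathcal K$, and Theorem 2.2 gives $J(u)\le\inf_UJ$. For $U=U_{\rm ad}$ this is (ii). If $U$ is weakly closed, then $u\in U$, which gives (i). Since $0\in U_\theta$, part (iii) follows from (i) and Lemma 2.3. □
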